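# An All-or-Nothing Threshold for Blind Identification of Heavily Underdetermined Random Mixtures of Digital Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— This work determines the leading-order trade-off between sample size and signal-to-noise ratio (SNR) in blind identification of heavily underdetermined random mixtures. We consider $K$ independent sources, uniform on a known $q$-point constellation such as $q$-PSK ($q\ge3$) or square QAM. They are mixed on $N$ sensors by an i.i.d. complex Gaussian matrix and observed in white Gaussian noise over $M$ samples. The dimensions first grow proportionally. The level $K/N$ then tends to infinity, with $M/K$ fixed and the SNR in decibels proportional to $K/N$. We prove that there is a sharp threshold at**

$$\frac{K\log q}{N\log \mathrm{SNR}}+\frac KM=1 .$$

**If the left-hand side tends to a limit below one, the mixing matrix and the symbols can be recovered with vanishing normalized error, up to the trivial ambiguities. If the limit exceeds one, no estimator of either does asymptotically better than a guess. The result is information-theoretic: our estimators are not computationally efficient.**

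***Index Terms*— Blind identification, underdetermined mixtures, complex sources, finite alphabets, sample complexity.**

## I. Introduction

A mixture of independent non-Gaussian sources with pairwise non-collinear columns is determined by the distribution of its output, even when the sources outnumber the sensors [4], [5]. Practical methods estimate a tensor of statistics and decompose it. The tensor may hold cumulants [3], derivatives of the second characteristic function [2], or derivatives of the cumulant generating function arranged in a constrained factor (CONFAC) model [1]. Polynomial sample bounds are available for some methods of this kind [6].

The CONFAC experiments of de Almeida, Luciani, Stegeman and Comon [1] are indexed by five quantities: the alphabet size, the numbers of sources, sensors and samples, and the SNR. Those authors observe a critical SNR above which their method overtakes its competitors, and they name the underdeterminacy level as its main limitation. This raises a question that concerns every method. For which values of the five quantities do the data determine the mixture at all?

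Finite-alphabet identifiability has been studied in [7]–[9]. The general sufficient conditions given there require particular symbol vectors to occur, which takes exponentially many random samples as $K$ grows. The method of [10] assumes at least as many sensors as sources. Lattice methods solve a related noiseless problem at very high precision [11].

With $N$, $K$ and $M$ proportional, the problem is one of extensive-rank matrix factorization. For such problems, non-rigorous calculations predict that the noiseless threshold is obtained by counting unknowns and equations [12]. Numerical and mean-field evidence points to a factorization transition at finite SNR in a symmetric model [13]. All-or-nothing transitions have been proved when the measurement matrix is known [14], [15]. We are not aware of a published theorem that locates such a transition for an unknown underdetermined mixture.

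Contributions: For Gaussian mixing matrices, in the iterated limit specified in Section III, we obtain the following.

- We locate the threshold for blind identification and separation. The normalized error of the mixing matrix jumps from one to zero there, and the symbol error rate jumps from $1-1/q$ to zero (Theorem 1).
- We compute the leading term of the information carried by the observations on both sides of the threshold (Theorem 2).
- We prove an entropy bound for the product of a random matrix and an independent symbol vector (Lemma 1). Apart from a size restriction, it needs only a moment bound on the spectral norm, so it applies to posterior distributions.

Several ingredients have precedents. Tracking the information supplied by one more observation comes from coding theory [17] and compressed sensing [16], where a Gaussian approximation is proved for a scalar measurement. Removing correlations with a little side information is the pinning method of [18], and our variational choice of that information is modeled on [19]. Lemma 4 is an approximate relative of a theorem of Odlyzko [20], proved with the sparse/spread splitting of [21].

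Section II collects standard tools, and Section III states the model and the results. Section IV proves the information formula. Sections V and VI treat the two sides of the threshold, and Section VII concludes. Four lemmas are proved in the appendices.

Notations: Vectors and matrices are boldface. The superscripts $T$, $H$ and $\dagger$ denote transpose, conjugate transpose and pseudo-inverse. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Entropy, differential entropy, mutual information and relative entropy are written $\mathsf H,\mathsf h,\mathsf I,\mathsf D$, in nats. "Standard Gaussian" means having i.i.d. $\mathcal{CN}(0,1)$ entries. We put $x_+=\max(x,0)$.

## II. Preliminaries

Fix a set $\mathcal A\subset\mathbb C\setminus\{0\}$ of $q$ points such that a uniform symbol $s\in\mathcal A$ satisfies

$$\mathrm E s=0,\qquad \mathrm E s^2=0,\qquad \mathrm E|s|^2=1. \tag{1}$$

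This covers $q$-PSK for $q\ge3$ and the usual square QAM constellations. Let $\Omega=\{\omega\in\mathbb C:\omega\mathcal A=\mathcal A\}$, a group of at most $q$ rotations. We use the following known facts.

**P1** [22]. The Donsker–Varadhan inequality states that $\mathsf D(P\|Q)\ge \mathrm E_Pf-\log \mathrm E_Qe^f$. An event of $Q$-probability at most $p<1$ has $P$-probability at most $(\mathsf D(P\|Q)+\log2)/\log(1/p)$. Also, $\mathrm E_P|\log(dP/dQ)|\le\mathsf D(P\|Q)+2$.

**P2** [22]. For independent standard Gaussian $\mathbf w$, we have $\mathsf I(\mathbf x;\mathbf x+\tau\mathbf w)\le \mathrm E\|\mathbf x\|^2/\tau^2$. For a scalar uniform on $\mathcal A$, the ratio of the two sides tends to one as $\tau\to\infty$. Mutual information is lower semicontinuous under convergence in law.

**P3** [23], [24]. Consider an $a\times b$ matrix with i.i.d. entries, either $\mathcal{CN}(0,1)$ or uniform on $\mathcal A$, where $a/b\to y\in(0,1]$.

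- Its norm is at most $3\sqrt b$ with probability tending to one, and is $O(\sqrt b)$ in every $L^p$, $p<\infty$.
- After division by $\sqrt b$, its smallest singular value tends to $1-\sqrt y$, and its $a$ singular values have a limit law with no atom at zero.

Moreover, let $\mathbf s_1,\dots,\mathbf s_\ell$ be independent and uniform on $\mathcal A^M$. On any fixed subspace of dimension at most $c\ell$, we have $\sum_j|\mathbf x^H\mathbf s_j|^2\ge\ell\|\mathbf x\|^2/2$ for all $\mathbf x$, with probability at least $1-2e^{-c\ell}$.

**P4** (Talagrand's inequality [25]). If $\mathbf s$ is uniform on $\mathcal A^M$ and $\mathbf P$ is an orthogonal projector of rank $r$, then $\mathrm E\exp\{c(\|\mathbf{Ps}\|-\sqrt r)^2\}\le C$.

**P5** (Berry–Esseen [26]). If $\mathbf s$ is uniform on $\mathcal A^K$ and $\mathbf u\neq\mathbf 0$, the laws of $\mathbf u^T\mathbf s$ and $\mathcal{CN}(0,\|\mathbf u\|^2)$ differ by at most $C\max_k|u_k|/\|\mathbf u\|$ on every disc.

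The constants in P3–P5 depend only on $\mathcal A$.

## III. Problem Formulation

### A. Model

The $M$ samples $\mathbf z(m)\in\mathbb C^N$ are the columns of

$$\mathbf Z=K^{-1/2}\mathbf{HS}+\sigma\mathbf W. \tag{2}$$

The mixing matrix $\mathbf H\in\mathbb C^{N\times K}$ has columns $\mathbf h_k$. The symbol matrix $\mathbf S$ has rows $\mathbf s_k^T$ and columns $\mathbf s(m)$. The SNR per sensor is $\sigma^{-2}$, and we put $L=\log\sigma^{-2}$. Our assumptions are as follows.

**H1.** $\mathbf H$, $\mathbf S$ and $\mathbf W$ are independent. $\mathbf H$ and $\mathbf W$ are standard Gaussian, and $\mathbf S$ is uniform on $\mathcal A^{K\times M}$.

**H2.** $K$, $\sigma$ and the constellation $\mathcal A$ of Section II are known.

**H3.** Two numbers $\beta,\rho>0$ are fixed. For each large $\alpha$, we let $K\to\infty$ with $K/N\to\alpha$, $M/K\to\beta$ and $L\to L(\alpha)<\infty$. We then let $\alpha\to\infty$ with $L(\alpha)/(\alpha\log q)\to\rho$.

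The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ at fixed $\alpha$. For deterministic quantities, we write

$$a=o_*(b)\quad\text{when}\quad \lim_{\alpha\to\infty}\limsup_{K\to\infty}|a|/b=0.$$

Thus $N=o_*(K)$, while $NL=\rho K\log q+o_*(K)$. Outside Appendix I, the letters $c,C$ denote positive constants independent of $K$ and $\alpha$.

Let $\mathcal P$ be the group of $K\times K$ permutation matrices with their nonzero entries replaced by elements of $\Omega$. For estimators $\widehat{\mathbf H}\in\mathbb C^{N\times K}$ and $\widehat{\mathbf S}\in\mathcal A^{K\times M}$, possibly randomized, define

$$\mathrm{NMSE}=\min_{\mathbf\Pi\in\mathcal P,\ \mathbf\Lambda\text{ diagonal}}\frac{\|\mathbf H-\widehat{\mathbf H}\mathbf{\Pi\Lambda}\|_F^2}{\|\mathbf H\|_F^2},\qquad
\mathrm{SER}=\min_{\mathbf\Pi\in\mathcal P}\frac{\#\{(k,m):S_{km}\ne(\mathbf\Pi\widehat{\mathbf S})_{km}\}}{KM}.$$

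Both lie in $[0,1]$.

### B. Main results

**Theorem 1:** Assume H1–H3.

(i) If $1/\rho+1/\beta<1$, there are estimators with $\mathrm E[\mathrm{NMSE}]=o_*(1)$ and $\mathrm E[\mathrm{SER}]=o_*(1)$.

(ii) If $1/\rho+1/\beta>1$, all estimators have $\mathrm E[\mathrm{NMSE}]\ge1-o_*(1)$ and $\mathrm E[\mathrm{SER}]\ge1-1/q-o_*(1)$.

**Theorem 2:** Assume H1–H3 and $1/\rho+1/\beta\ne1$. Then

$$\mathsf I(\mathbf H,\mathbf S;\mathbf Z)=\min(\rho\beta,\ \rho+\beta)\,K^2\log q+o_*(K^2).$$

If $1/\rho+1/\beta<1$, then also $\mathsf H(\mathbf S|\mathbf Z)=o_*(K^2)$.

*Remark 1:* To leading order, the condition in (i) reads $KM\log q<N(M-K)\log\mathrm{SNR}$. Ignorance of the mixture therefore costs the capacity of $K$ samples, as training does in noncoherent communication [28]. For $M>K$, the critical SNR is, to leading order,

$$\frac KN\cdot\frac{M}{M-K}\cdot10\log_{10}q\quad\text{dB}.$$

For 4-PSK with $M=2K$, this is about $12\,K/N$ dB.

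*Remark 2:* Counting alone shows that accurate recovery of $\mathbf S$ fails in case (ii). It proves neither (i) nor the failure of partial recovery. It also does not rule out estimating $\mathbf H$ without decoding the symbols, which is what tensor methods attempt.

## IV. The Side Information Approach

### A. Three lemmas

The first lemma says that, after a negligible amount of information has been revealed, the uncertainty on a matrix acts on a new input like Gaussian noise.

**Lemma 1:** Let $K\to\infty$, and let $\sigma$ tend to a positive finite limit. Let $\mathbf X$ be a random $n\times K$ matrix with $n=O(K)$ and $\mathrm E\|\mathbf X\|^4=O(K^2)$, and let $Y$ be any observation. Put

$$\mathbf y=K^{-1/2}\mathbf{Xa}+\sigma\mathbf w,$$

where $\mathbf a$, $\mathbf w$ and $(\mathbf X,Y)$ are independent, $\mathbf w$ is standard Gaussian, and $\mathbf a$ is standard Gaussian or uniform on $\mathcal A^K$.

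There is a variable $U$, generated from $(\mathbf X,Y)$ and independent randomness, with the following property. Write $\mathcal G=(Y,U)$, $\bar{\mathbf X}=\mathrm E[\mathbf X|\mathcal G]$ and

$$\mathbf R=\sigma^2\mathbf I+K^{-1}\mathrm E[(\mathbf X-\bar{\mathbf X})(\mathbf X-\bar{\mathbf X})^H|\mathcal G].$$

Then

$$\mathsf I(\mathbf X;U|Y)=o(K^2),\qquad \mathsf h(\mathbf y|\mathcal G,\mathbf a)\ge\mathrm E\log\det(\pi e\mathbf R)-o(K).$$

*Proof.* See Appendix I.

In our application, $\mathbf R$ depends on the mixing matrix. We therefore need a decoding bound that holds for all noise covariances at once.

**Lemma 2:** Assume H1–H3 and fix $C_0>0$. With probability $1-o(1)$, the following holds for all Hermitian $\mathbf B\succeq\sigma^2\mathbf I$ and all nonempty $\mathcal T\subset\mathcal A^K$. If $\|\mathbf B^{-1/2}\mathbf H(\mathbf t-\mathbf t')\|^2\le C_0K^2$ for all $\mathbf t,\mathbf t'\in\mathcal T$, then

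$$\log|\mathcal T|\le(K\log q+\log\det\mathbf B)_++o_*(K).$$

*Proof.* See Appendix II.

Let $\mathbf Z_k=K^{-1/2}\sum_{j\le k}\mathbf h_j\mathbf s_j^T+\sigma\mathbf W$ be the mixture of the first $k$ sources, and let $p_k$ be its density.

**Lemma 3:** Under H1–H3, $\operatorname{Var}\log p_k(\mathbf Z_k)=O(K^2)$ uniformly in $k\le K$, and $\operatorname{Var}\log P(\mathbf S|\mathbf Z)=O(K^3)$.

*Proof.* See Appendix III.

### B. A dichotomy

Let $\mathbf z=K^{-1/2}\mathbf{Hs}+\sigma\mathbf w$ be one more sample. The information it adds is

$$\mu=\mathsf h(\mathbf z|\mathbf Z)-N\log(\pi e\sigma^2).$$

Either this information is nearly maximal, or the earlier symbols have almost no entropy left.

**Proposition 1:** Under H1–H3,

$$\min\left\{\frac{(NL-\mu)_+}{K},\ \frac{\mathsf H(\mathbf S|\mathbf Z)}{K^2}\right\}=o_*(1).$$

*Proof.* Apply Lemma 1 to $\mathbf X=\mathbf H$, $Y=\mathbf Z$ and $\mathbf a=\mathbf s$. Put

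$$\mathbf Q=K^{-1}(\mathbf H-\bar{\mathbf H})(\mathbf H-\bar{\mathbf H})^H,\qquad V=-\log\det\mathbf R.$$

Then $V\le NL$ and $\mathrm E\operatorname{tr}(\mathbf R^{-1}\mathbf Q)\le N$. For $\mathbf y\in\mathbb C^N$, define the $\mathcal G$-measurable list

$$\mathcal L(\mathbf y)=\{\mathbf t\in\mathcal A^K:\|\mathbf R^{-1/2}(\mathbf y-K^{-1/2}\bar{\mathbf H}\mathbf t)\|^2\le K\}.$$

Take $\mathbf B=\mathbf R+\mathbf Q$, so that $\|\mathbf B^{-1/2}(\mathbf H-\bar{\mathbf H})\|\le\sqrt K$. Any two members of a list satisfy

$$\|\mathbf B^{-1/2}\mathbf H(\mathbf t-\mathbf t')\|\le2K+\sqrt K\|\mathbf t-\mathbf t'\|\le CK.$$

Also, $\log\det\mathbf B\le-V+\operatorname{tr}(\mathbf R^{-1}\mathbf Q)$. By Lemma 2, with probability $1-o(1)$ and for all $\mathbf y$,

$$\log|\mathcal L(\mathbf y)|\le(K\log q-V)_++\operatorname{tr}(\mathbf R^{-1}\mathbf Q)+o_*(K). \tag{3}$$

*The new sample.* We have $\mathrm E\|\mathbf R^{-1/2}(\mathbf z-K^{-1/2}\bar{\mathbf H}\mathbf s)\|^2=N$. Hence $\mathbf s\notin\mathcal L(\mathbf z)$ has probability at most $N/K$. Fano's inequality for lists and (3) give

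$$\mathsf H(\mathbf s|\mathbf z,\mathcal G)\le\mathrm E(K\log q-V)_++o_*(K).$$

Now $\mathsf h(\mathbf z|\mathbf Z)\ge\mathsf h(\mathbf z|\mathcal G)=\mathsf I(\mathbf s;\mathbf z|\mathcal G)+\mathsf h(\mathbf z|\mathcal G,\mathbf s)$. Lemma 1 therefore yields

$$\mu\ge K\log q-\mathrm E(K\log q-V)_++NL-\mathrm EV-o_*(K)=NL-\mathrm E(V-K\log q)_+-o_*(K).$$

With $p=P(V\ge K\log q)$, this implies

$$NL-\mu\le pNL+o_*(K). \tag{4}$$

*The old samples.* With probability $1-o_*(1)$, we have $\operatorname{tr}(\mathbf R^{-1}\mathbf Q)\le\sqrt\alpha N$ and

$$\|\mathbf R^{-1/2}(\mathbf Z-K^{-1/2}\bar{\mathbf H}\mathbf S)\|_F^2\le2\|\mathbf S\|^2\operatorname{tr}(\mathbf R^{-1}\mathbf Q)+2\|\mathbf W\|_F^2\le C\sqrt\alpha NK.$$

Then $\mathbf s(m)\in\mathcal L(\mathbf z(m))$ for all but at most $C\sqrt\alpha N=o_*(K)$ indices $m$. Let $\mathcal S$ be the $\mathcal G$-measurable set of symbol matrices with this last property. By (3), with probability at least $p-o_*(1)$, both $\mathbf S\in\mathcal S$ and $\log|\mathcal S|\le o_*(K^2)$ hold.

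The event that $\mathbf S\in\mathcal S$ and $P(\mathbf S|\mathcal G)<e^{-K}/|\mathcal S|$ has probability at most $e^{-K}$. Furthermore, P1 gives

$$\mathrm E\left|\log\frac{P(\mathbf S|\mathcal G)}{P(\mathbf S|\mathbf Z)}\right|\le\mathsf I(\mathbf S;U|\mathbf Z)+2\le\mathsf I(\mathbf H;U|\mathbf Z)+2=o(K^2).$$

Thus $-\log P(\mathbf S|\mathbf Z)\le o_*(K^2)$ with probability at least $p-o_*(1)$. By Lemma 3, this variable is within $o(K^2)$ of its mean $\mathsf H(\mathbf S|\mathbf Z)$ with probability $1-o(1)$. Hence $\min\{p,\mathsf H(\mathbf S|\mathbf Z)/K^2\}=o_*(1)$, and (4) finishes the proof. □

### C. Proof of Theorem 2

Write $\mathsf I=\mathsf I(\mathbf H,\mathbf S;\mathbf Z)$. By P3,

$$\mathsf I(\mathbf H;\mathbf Z|\mathbf S)=N\,\mathrm E\log\det\Big(\mathbf I+\frac{\mathbf{SS}^H}{K\sigma^2}\Big)=NL\min(K,M)+o_*(K^2).$$

Consequently,

$$\mathsf I=(\beta+\rho\min(1,\beta))K^2\log q-\mathsf H(\mathbf S|\mathbf Z)+o_*(K^2). \tag{5}$$

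On the other hand, $\mathsf I=\mathsf h(\mathbf Z)-NM\log(\pi e\sigma^2)$. Exchangeability of the samples and the Gaussian entropy bound give

$$M\mu\le\mathsf I\le NM\log(1+\sigma^{-2})=\rho\beta K^2\log q+o_*(K^2). \tag{6}$$

Suppose that $1/\rho+1/\beta>1$. Then (5) and (6) force $\mathsf H(\mathbf S|\mathbf Z)\ge cK^2-o_*(K^2)$. Proposition 1 gives $\mu\ge NL-o_*(K)$, so the two bounds in (6) match.

Suppose that $1/\rho+1/\beta<1$. Then (5) and (6) give $\mu\le(1+\rho/\beta)K\log q+o_*(K)$, where $1+\rho/\beta<\rho$. Proposition 1 now gives $\mathsf H(\mathbf S|\mathbf Z)=o_*(K^2)$, and (5) is the stated formula. □

## V. Uniqueness and Blind Identification above the Threshold

In this section $1/\rho+1/\beta<1$, so that $\beta>1$.

### A. Recovering the symbols

Small conditional entropy still allows many unrelated factorizations. We exclude them by showing that a posterior draw has nearly the correct row space, and that this space determines the rows.

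**Lemma 4:** Let $M/K\to\beta>1$. For every $\varepsilon>0$ there is $\delta>0$ such that the following holds with probability $1-o(1)$. Every $\mathbf t\in\mathcal A^M$ within distance $\delta\sqrt M$ of $\operatorname{span}(\mathbf s_1,\dots,\mathbf s_K)$ satisfies $\|\mathbf t-\omega\mathbf s_k\|\le\varepsilon\sqrt M$ for some $k$ and some $\omega\in\Omega$.

*Proof.* See Appendix IV.

**Proposition 2:** Assume H1–H3 and $1/\rho+1/\beta<1$. A draw $\mathbf S'$ from the posterior law of $\mathbf S$ given $\mathbf Z$ satisfies

$$\mathrm E\min_{\mathbf\Pi\in\mathcal P}\|\mathbf S-\mathbf{\Pi S}'\|_F^2=o_*(K^2).$$

*Proof.* Complete $\mathbf S'$ to a posterior draw $(\mathbf H',\mathbf S',\mathbf W')$. This triple has the same joint law with $\mathbf Z$ as the true one.

Split the sensors into two groups, marked by superscripts (1) and (2), the second of size $N_2=\lfloor\gamma N\rfloor$. The first group satisfies H1–H3 with $\rho$ replaced by $(1-\gamma)\rho$. For a small fixed $\gamma>0$, Theorem 2 gives $\mathsf H(\mathbf S|\mathbf Z^{(1)})=o_*(K^2)$. Since $\mathbf H^{(2)}$ is independent of $(\mathbf S,\mathbf Z^{(1)})$,

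$$\mathsf I(\mathbf H^{(2)};\mathbf S,\mathbf S')\le\mathsf I(\mathbf H^{(2)};\mathbf S'|\mathbf S,\mathbf Z^{(1)})\le\mathsf H(\mathbf S'|\mathbf Z^{(1)})=o_*(K^2). \tag{7}$$

Let $\mathbf P$ be the orthogonal projector onto $\ker\mathbf S'$, and let $\mathbf X=K^{-1/2}\mathbf{SP}$. Then $\mathbf H^{(2)}\mathbf X=\sigma(\mathbf W'-\mathbf W)^{(2)}\mathbf P$. Apply P1, conditionally on $(\mathbf S,\mathbf S')$, to $f=-\|\mathbf H^{(2)}\mathbf X\|_F^2/\sigma^2$, with the prior of $\mathbf H^{(2)}$ as reference law. With (7), we obtain

$$N_2\,\mathrm E\log\det(\mathbf I+\sigma^{-2}\mathbf{XX}^H)\le4N_2M+o_*(K^2)=o_*(K^2).$$

By P3, $\|\mathbf X\|\le C$ with probability $1-o(1)$. On that event, concavity of the logarithm shows that the log-determinant is at least $cL\|\mathbf X\|_F^2$. Since $N_2L\ge cK$, and $\|\mathbf{SP}\|_F^2\le CK^2$ always holds, we get

$$\mathrm E\|\mathbf{SP}\|_F^2=o_*(K^2).$$

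Fix a small $\varepsilon$ and apply Lemma 4 to $\mathbf S'$, which is uniformly distributed. Apart from an expected number $o_*(K)$, every $\mathbf s_k$ lies within $\varepsilon\sqrt M$ of some $\omega\mathbf s_j'$. With probability $1-o(1)$, distinct indices $k$ are matched to distinct indices $j$, because the smallest singular value of $\mathbf S$ is at least $c\sqrt K$. Extending this matching to a permutation bounds the stated expectation by $\varepsilon^2KM+o_*(K^2)$. Since $\varepsilon$ is arbitrary, the result follows. □

Distinct points of $\mathcal A$ are a fixed distance apart, so Proposition 2 proves the SER statement of Theorem 1(i).

### B. Recovering the mixing matrix

Symbol errors may be correlated with $\mathbf H$. We avoid this difficulty by estimating each group of rows with symbols decoded from the other sensors.

**Algorithm 1**

1. Fix an integer $J\ge2$ with $1/((1-1/J)\rho)+1/\beta<1$. Split the sensors into $J$ nearly equal groups.
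2. For each $j$, draw $\widehat{\mathbf S}_j$ from the posterior given the sensors outside group $j$.
3. Choose $\mathbf\Gamma_j\in\mathcal P$ minimizing $\|\widehat{\mathbf S}_1-\mathbf\Gamma_j\widehat{\mathbf S}_j\|_F$.
4. Output the row blocks $\widehat{\mathbf H}^{(j)}=\sqrt K\,\mathbf Z^{(j)}\widehat{\mathbf S}_j^\dagger\mathbf\Gamma_j^{-1}$.

Let $\mathbf\Pi_j\in\mathcal P$ minimize the Frobenius norm of $\mathbf E_j=\mathbf S-\mathbf\Pi_j\widehat{\mathbf S}_j$. All bounds below hold with probability $1-o_*(1)$.

By Proposition 2, $\|\mathbf E_j\|_F\le o_*(K)$. By P3, $\widehat{\mathbf S}_j$ has full row rank and $\|\widehat{\mathbf S}_j^\dagger\|\le C/\sqrt K$. Hence

$$\widehat{\mathbf H}^{(j)}\mathbf\Gamma_j-\mathbf H^{(j)}\mathbf\Pi_j=(\mathbf H^{(j)}\mathbf E_j+\sqrt K\sigma\mathbf W^{(j)})\widehat{\mathbf S}_j^\dagger.$$

The pair $(\mathbf H^{(j)},\mathbf W^{(j)})$ is independent of $(\mathbf S,\widehat{\mathbf S}_j)$. Given the latter, the right-hand side has mean squared Frobenius norm at most

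$$CN(\|\mathbf E_j\|_F^2/K+K\sigma^2)\le o_*(NK).$$

Step 3 and the triangle inequality give $\|(\mathbf\Pi_j-\mathbf\Pi_1\mathbf\Gamma_j)\widehat{\mathbf S}_j\|_F\le o_*(K)$. Thus $\mathbf\Pi_j\mathbf\Gamma_j^{-1}$ and $\mathbf\Pi_1$ differ in at most $o_*(K)$ columns. Every column of $\mathbf H$ has squared norm between $N/2$ and $2N$. It follows that

$$\|\widehat{\mathbf H}-\mathbf{H\Pi}_1\|_F^2\le o_*(1)\|\mathbf H\|_F^2.$$

The NMSE is bounded by one, so Theorem 1(i) follows. □

## VI. Impossibility below the Threshold

In this section $1/\rho+1/\beta>1$.

### A. The symbols

Put $g(k)=\mathsf h(\mathbf Z_k)$. For a set $\mathcal J\subset\{1,\dots,k\}$ of sources,

$$\mathsf I\big((\mathbf h_j,\mathbf s_j)_{j\in\mathcal J};\mathbf Z_k\big)=g(k)-g(k-|\mathcal J|). \tag{8}$$

Thus $g$ is nondecreasing. By data processing, it is also concave.

Choose $\kappa_0<1$ with $\kappa_0(1/\rho+1/\beta)>1$. For fixed $\kappa\in[\kappa_0,1]$ and $k=\lfloor\kappa K\rfloor$, the matrix $\sqrt{K/k}\,\mathbf Z_k$ satisfies H1–H3 with parameters $(\rho/\kappa,\beta/\kappa)$. These are still below the threshold. Theorem 2 at $\kappa=\kappa_0$ and $\kappa=1$, together with monotonicity, gives

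$$g(k)=o_*(K^2)\quad\text{uniformly for }\kappa_0K\le k\le K. \tag{9}$$

By concavity,

$$\Delta:=\mathsf I(\mathbf h_K,\mathbf s_K;\mathbf Z)=g(K)-g(K-1)=o_*(K).$$

Fix $\varepsilon>0$ and a source $k$. Consider the event that $\mathbf s_k$ agrees with some rotated row of $\widehat{\mathbf S}$ in more than $(1/q+\varepsilon)M$ positions. If $\mathbf s_k$ were independent of $\mathbf Z$, Hoeffding's inequality would bound its probability by $qKe^{-2\varepsilon^2M}$. Since $\mathsf I(\mathbf s_k;\mathbf Z)\le\Delta$, P1 shows that its true probability is $o_*(1)$. Averaging over $k$ proves the SER statement of Theorem 1(ii).

### B. A finer entropy estimate

A column of $\mathbf H$ has only $N=o_*(K)$ entries, so this bound on $\Delta$ is too weak for the NMSE. We improve the accuracy of (9) from $o_*(K^2)$ to $o_*(NM)$ by applying Lemma 1 to an additional sensor.

**Proposition 3:** Under H1–H3 with $1/\rho+1/\beta>1$,

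$$\mathsf h(\mathbf Z)\ge NM(\log(\pi e)-o_*(1)).$$

*Proof.* Let $\mathbf y=K^{-1/2}\sum_{j\le K}a_j\mathbf s_j+\sigma\mathbf w\in\mathbb C^M$ be the output of one more sensor, with $\mathbf a$ standard Gaussian. Exchangeability of the sensors gives $\mathsf h(\mathbf Z)\ge N\mathsf h(\mathbf y|\mathbf Z)$.

Fix $0<\gamma<(1-\kappa_0)/3$ and $k=\lfloor(1-\gamma)K\rfloor$. Apply Lemma 1 to the $M\times K$ matrix $\mathbf X=[\mathbf s_1,\dots,\mathbf s_k,\mathbf 0]$ and $Y=\mathbf Z_k$. Define

$$\mathbf T=K^{-1}\sum_{j\le k}\mathrm E[\mathbf s_j\mathbf s_j^H|\mathcal G],\qquad\mathbf T'=K^{-1}\sum_{j>k}\mathbf s_j\mathbf s_j^H.$$

The sources with $j>k$ are independent of $\mathcal G$.

By Lemma 1, the law of $K^{-1/2}\mathbf{Xa}+\sigma\mathbf w$ given $(\mathcal G,\mathbf a)$ has expected relative entropy $o(K)$ from $\mathcal{CN}(K^{-1/2}\bar{\mathbf X}\mathbf a,\mathbf R)$. Averaging over $\mathbf a$, and then adding an independent $\mathcal{CN}(\mathbf 0,\mathbf T')$ vector, cannot increase relative entropy.

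Hence the law of $\mathbf y$ given $\mathcal G$ and $(\mathbf h_j,\mathbf s_j)_{j>k}$ has expected relative entropy $o(K)$ from the centered Gaussian with the same covariance $\sigma^2\mathbf I+\mathbf T+\mathbf T'$. These conditioning variables determine $\mathbf Z$, so

$$\mathsf h(\mathbf y|\mathbf Z)\ge M\log(\pi e)+\mathrm E\log\det(\sigma^2\mathbf I+\mathbf T+\mathbf T')-o(K). \tag{10}$$

*Few eigenvalues of $\mathbf T$ are small.* Partition $\{1,\dots,k\}$ into a bounded number of sets $\mathcal J$ of size at most $\gamma K$. Let $D_{\mathcal J}$ be the relative entropy of the law of $(\mathbf h_j,\mathbf s_j)_{j\in\mathcal J}$ given $\mathcal G$ from its prior. It is the conditional mean, given $\mathcal G$, of the sum of two information densities.

- The first, with $\mathbf Z_k$, is a difference of two log-densities covered by Lemma 3. It has variance $O(K^2)$, and its mean is $o_*(K^2)$ by (8) and (9).
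- The second, with $U$ given $\mathbf Z_k$, has mean absolute value $o(K^2)$, by Lemma 1 and P1.

So $\sum_{\mathcal J}D_{\mathcal J}\le o_*(K^2)$ with probability $1-o(1)$.

Let $\mathbf P$ project onto the eigenspaces of $\mathbf T$ with eigenvalue at most $1-2\gamma$, and let $r$ be its rank. On the preceding event, P1 and P4 give

$$\frac1k\sum_{j\le k}\mathrm E[(\|\mathbf{Ps}_j\|-\sqrt r)^2|\mathcal G]\le o_*(K).$$

For large $K$, the definition of $\mathbf P$ also gives

$$\frac1k\sum_{j\le k}\mathrm E[\|\mathbf{Ps}_j\|^2|\mathcal G]=\frac Kk\operatorname{tr}(\mathbf{PT})\le(1-\gamma)r.$$

The triangle inequality in $L^2$ now yields $r\le o_*(K)$.

*The remaining sources lift these eigenvalues.* For large $\alpha$, P3 shows that, with probability $1-o(1)$, we have $\|\mathbf T'\|\le C$ and $\mathbf{PT}'\mathbf P\succeq(\gamma/2)\mathbf P$. For every $\mathbf x$, it follows that

$$\sqrt{\gamma/2}\,\|\mathbf{Px}\|\le\|\mathbf T'^{1/2}\mathbf x\|+C\|(\mathbf I-\mathbf P)\mathbf x\|.$$

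Thus $\mathbf I-\mathbf P+\mathbf T'\succeq c\mathbf I$, and at most $r$ eigenvalues of this matrix are below one. Since

$$\mathbf T+\mathbf T'\succeq(1-2\gamma)(\mathbf I-\mathbf P+\mathbf T'),$$

the log-determinant in (10) is at least $M\log(1-2\gamma)-o_*(K)$.

On the exceptional event, whose probability is $o(1)$, the log-determinant is at least $-ML$. That event costs $o(K)$ in expectation. Since $\gamma$ is arbitrary, the proposition follows. □

### C. The mixing matrix

Fix a small $\gamma>0$ and apply Proposition 3 to $\sqrt{K/k}\,\mathbf Z_k$, where $k=\lfloor(1-\gamma)K\rfloor$. This gives $g(k)\ge NM(\log(\pi ek/K)-o_*(1))$. We also have $g(K)\le NM\log(\pi e(1+\sigma^2))$. By concavity,

$$\Delta\le\frac{g(K)-g(k)}{K-k}\le\frac{NM}K\left(\frac{-\log(1-\gamma)}\gamma+o_*(1)\right).$$

Since $\gamma$ is arbitrary,

$$\Delta\le(1+o_*(1))NM/K. \tag{11}$$

A matched filter accounts for all of this information. Jointly with $S_{Km}$, the statistic $\mathbf h_K^H\mathbf z(m)/\|\mathbf h_K\|$ converges in law to $S_{Km}/\sqrt\alpha$ plus independent $\mathcal{CN}(0,1+\sigma^2)$ noise. Independence of the symbols and P2 give

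$$\mathsf I(\mathbf s_K;\mathbf Z|\mathbf h_K)\ge(1-o_*(1))NM/K.$$

Subtracting this from (11) and using symmetry, we get $\mathsf I(\mathbf h_k;\mathbf Z)=o_*(N)$ for every $k$.

Let $\mathbf u_j$ be the normalized columns of $\widehat{\mathbf H}$, with arbitrary unit vectors in place of zero columns. For an independent standard Gaussian $\mathbf h$, we have $\mathrm E\exp(\max_j|\mathbf u_j^H\mathbf h|^2/2)\le2K$. By P1,

$$\mathrm E\max_j|\mathbf u_j^H\mathbf h_k|^2\le2\mathsf I(\mathbf h_k;\mathbf Z)+2\log(2K)=o_*(N).$$

Finally,

$$\mathrm{NMSE}\ge1-\frac{\sum_k\max_j|\mathbf u_j^H\mathbf h_k|^2}{\|\mathbf H\|_F^2},$$

and $\|\mathbf H\|_F^2\ge NK/2$ with probability $1-o(1)$. This proves Theorem 1(ii). □

## VII. Conclusion

For Gaussian mixing matrices and the finite alphabets considered here, one inequality governs blind identification in the limit of high underdeterminacy. When $\rho>1$, any fixed number of samples per source above $\rho/(\rho-1)$ suffices to recover the mixture and the symbols. Any smaller number leaves both unrecoverable, even in part. When $\rho\le1$, no fixed number suffices.

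Three questions are not settled here. The first is whether a polynomial-time method reaches the threshold. The second is the lower-order correction to the critical SNR. The third is whether the same law holds with a fixed number of sensors. In particular, the theorems make no numerical prediction for the small arrays simulated in [1].

## Appendix I

*Proof of Lemma 1:* Fix small $\eta,\varepsilon>0$ with $\varepsilon<\sigma^2/2$, and an integer $b$. In this appendix, $C$ may depend on the bounds in the hypotheses and on $\sigma$, but not on $\eta,\varepsilon,b$.

Define $\tau$ by $2\tau^2+\varepsilon=\sigma^2$. Partition the column indices into $B=\lceil K/b\rceil$ blocks $\mathcal B_i$ of size at most $b$. With $\mathbf e_k$ the canonical vectors, put

$$\mathbf x_i=K^{-1/2}\sum_{k\in\mathcal B_i}(a_k\mathbf{Xe}_k+\tau\mathbf w_k),\qquad\mathbf y_t=\tau\mathbf w_0+\sum_i\xi_i\mathbf x_i.$$

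Here the $\mathbf w_k$ are independent standard Gaussian vectors, and the $\xi_i$ are independent Bernoulli($t$) variables. Let $\mathbf y_t^{-i}$ denote $\mathbf y_t$ with its $i$-th term omitted.

*Step 1: Choice of $U$.* Regard $\mathbf F=(\mathbf X,K^{-1/2}\mathbf{XX}^H)$ as a Euclidean vector. For a candidate $U$, write $\mathcal G=(Y,U)$ and $\mathcal C=(\mathcal G,\mathbf a,\boldsymbol\xi)$. Define

$$\Psi(U)=\eta^{-1}\mathsf I(\mathbf X;U|Y)+\mathrm E\|\mathbf F-\mathrm E[\mathbf F|\mathcal G]\|^2+K\int_0^1\mathsf I(\mathbf X;\mathbf y_t|\mathcal C)\,dt.$$

For constant $U$, the hypotheses and P2 give $\Psi\le CK^2$. Choose $U$ with $\Psi(U)\le\inf\Psi+1$. Then

$$\mathsf I(\mathbf X;U|Y)\le C\eta K^2. \tag{12}$$

For any further variable $U'$ generated from $(\mathbf X,\mathcal G)$ and independent randomness, comparison with $\Psi(U,U')$ gives

$$\mathrm E\|\mathrm E[\mathbf F|\mathcal G,U']-\mathrm E[\mathbf F|\mathcal G]\|^2+K\int_0^1\mathsf I(U';\mathbf y_t|\mathcal C)\,dt\le\eta^{-1}\mathsf I(\mathbf X;U'|\mathcal G)+1. \tag{13}$$

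*Step 2: Two consequences.* First let $U'$ consist of a uniform index $i$, a new copy of $\mathbf a$, and the vector $\mathbf x_i$ formed from that copy and new noise. By P2, $\mathsf I(\mathbf X;U'|\mathcal G)\le\mathrm E\|\mathbf X\|^2/\tau^2\le CK$. Keeping only the event $\xi_i=0$ in the second term of (13), we obtain

$$\sum_i\int_0^1(1-t)\,\mathsf I(\mathbf x_i;\mathbf y_t^{-i}|\mathcal C)\,dt\le CB/\eta. \tag{14}$$

Next let $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_p$ be random vectors of norm at most one, jointly independent of $\mathbf X$ given $\mathcal G$. Let $U'$ consist of these vectors and the pair $(j,\nu)$, with $\nu^4=1$, that maximizes $\Re\,\nu\langle\boldsymbol\Theta_j,\mathbf F-\mathrm E[\mathbf F|\mathcal G]\rangle$. Then $\mathsf I(\mathbf X;U'|\mathcal G)\le\log(4p)$. Conditioning on $(\mathcal G,U')$ and using (13) gives

$$\mathrm E\max_j|\langle\boldsymbol\Theta_j,\mathbf F-\mathrm E[\mathbf F|\mathcal G]\rangle|\le\sqrt{2+2\eta^{-1}\log(4p)}. \tag{15}$$

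Put $\mathbf D=\mathbf X-\bar{\mathbf X}$. Let $\boldsymbol\theta\in\mathbb C^n$ be independent of $\mathbf X$ given $\mathcal G$, with norm bounded in probability. Then (15) implies

$$\max_k|\boldsymbol\theta^H\mathbf{De}_k|=O_P(\sqrt{\log K}),\qquad K^{-1}\boldsymbol\theta^H(\mathbf{DD}^H-\mathrm E[\mathbf{DD}^H|\mathcal G])\boldsymbol\theta=o_P(1). \tag{16}$$

For the second claim, use the identity

$$\mathbf{DD}^H-\mathrm E[\mathbf{DD}^H|\mathcal G]=\mathbf{XX}^H-\mathrm E[\mathbf{XX}^H|\mathcal G]-\bar{\mathbf X}\mathbf D^H-\mathbf D\bar{\mathbf X}^H.$$

It expresses the quadratic form as a linear functional of $\mathbf F-\mathrm E[\mathbf F|\mathcal G]$ with norm at most $\|\boldsymbol\theta\|^2(\sqrt K+2\|\bar{\mathbf X}\|)=O_P(\sqrt K)$.

*Step 3: The contribution of one block.* In this step, replace $\mathbf X$ by $\mathbf D$ in $\mathbf x_i$ and $\mathbf y_t$. This subtracts $\mathcal C$-measurable vectors and changes no conditional information. Put

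$$\mathbf\Sigma=\sum_i\mathrm E[\mathbf x_i\mathbf x_i^H|\mathcal G]=\tau^2\mathbf I+K^{-1}\mathrm E[\mathbf{DD}^H|\mathcal G],\qquad\mathbf A_t=(\tau^2\mathbf I+t\mathbf\Sigma)^{-1}.$$

We claim that, uniformly in $i$ and $t$,

$$\mathsf I(\mathbf x_i;\mathbf x_i+\mathbf y_t^{-i}|\mathcal C)\ge\mathrm E[\mathbf x_i^H\mathbf A_t\mathbf x_i]-o(1). \tag{17}$$

Write $\mathbf v=\mathbf x_i+\mathbf y_t^{-i}$ and $f(\mathbf x,\mathbf v)=2\Re\,\mathbf x^H\mathbf A_t\mathbf v-\mathbf x^H\mathbf A_t\mathbf x$. The entries of $\mathbf a$ outside block $i$ are centered and independent of $(\mathcal G,\mathbf X,\mathbf x_i)$. Hence $\mathrm Ef(\mathbf x_i,\mathbf v)=\mathrm E[\mathbf x_i^H\mathbf A_t\mathbf x_i]$. The fourth-moment hypothesis gives $\mathrm Ef(\mathbf x_i,\mathbf v)^2\le Cb^2$.

Let $\tilde{\mathbf x}$ be formed like $\mathbf x_i$, with the same $\mathbf a$, new noise, and an independent draw of $\mathbf D$ given $\mathcal G$. Given $\mathcal C$, it is a copy of $\mathbf x_i$ independent of $\mathbf v$. The vector $\boldsymbol\theta=\mathbf A_t\tilde{\mathbf x}$ satisfies (16), uniformly in $i$ and $t$. In particular, $\boldsymbol\theta^H\mathbf x_i=o_P(1)$.

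By (1), the cumulant generating function of an entry of $\mathbf a$ satisfies

$$\varphi(u)=\log\mathrm Ee^{2\Re(ua_1)}=|u|^2(1+O(|u|))\quad\text{as }u\to0.$$

Define the nonnegative numbers

$$\lambda_j=\sum_{k\in\mathcal B_j}\Big[\varphi(K^{-1/2}\boldsymbol\theta^H\mathbf{De}_k)+\tau^2\|\boldsymbol\theta\|^2/K\Big].$$

By (16), $\max_j\lambda_j=o_P(1)$ and $\sum_j\lambda_j=\boldsymbol\theta^H\mathbf\Sigma\boldsymbol\theta+o_P(1)=O_P(1)$. Therefore

$$\mathrm E[e^{2\Re\boldsymbol\theta^H\mathbf y_t^{-i}}\,|\,\mathcal G,\mathbf X,\mathbf x_i,\tilde{\mathbf x}]=e^{\tau^2\|\boldsymbol\theta\|^2}\prod_{j\ne i}(1-t+te^{\lambda_j})\le\exp\big(\boldsymbol\theta^H\mathbf A_t^{-1}\boldsymbol\theta+o_P(1)\big).$$

Since $\boldsymbol\theta^H\mathbf A_t^{-1}\boldsymbol\theta=\tilde{\mathbf x}^H\mathbf A_t\tilde{\mathbf x}$, the conditional mean of $e^{f(\tilde{\mathbf x},\mathbf v)}$ is at most $e^{o_P(1)}$. For each fixed $T>0$, boundedness then gives

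$$\mathrm Ee^{\min(f(\tilde{\mathbf x},\mathbf v),T)}\le1+o(1).$$

Applying P1 to $\min(f,T)$ proves (17) with an additional loss of $Cb^2/T$. Letting $T\to\infty$ after $K\to\infty$ removes that loss.

*Step 4: Integration.* The function $\mathsf h(\mathbf y_t|\mathcal C)$ is a polynomial in $t$. Its derivative is

$$\sum_i\big[\mathsf h(\mathbf x_i+\mathbf y_t^{-i}|\mathcal C)-\mathsf h(\mathbf y_t^{-i}|\mathcal C)\big]=\sum_i\big[\mathsf I(\mathbf x_i;\mathbf x_i+\mathbf y_t^{-i}|\mathcal C)-\mathsf I(\mathbf x_i;\mathbf y_t^{-i}|\mathcal C)\big].$$

By (17), the first terms sum to at least $\mathrm E\operatorname{tr}(\mathbf A_t\mathbf\Sigma)-o(K)$. Integrate from $0$ to $t_*=1-\varepsilon^2$ and use (14):

$$\mathsf h(\mathbf y_{t_*}|\mathcal C)\ge\mathrm E\log\det\big(\pi e(\tau^2\mathbf I+t_*\mathbf\Sigma)\big)-\frac{CK}{b\eta\varepsilon^2}-o(K).$$

Let $\mathbf r=\sum_i(1-\xi_i)\mathbf x_i+\sqrt\varepsilon\,\mathbf w'$, with new standard Gaussian $\mathbf w'$. We may realize $\mathbf y$ as $\mathbf y_{t_*}+\mathbf r$. The two summands are independent given $(\mathbf X,\mathcal C)$. By data processing and P2,

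$$\mathsf h(\mathbf y_{t_*}|\mathcal C)=\mathsf h(\mathbf y|\mathbf r,\mathcal C)+\mathsf I(\mathbf r;\mathbf y_{t_*}|\mathcal C)\le\mathsf h(\mathbf y|\mathcal G,\mathbf a)+\mathsf I(\mathbf r;\mathbf X|\mathcal C)\le\mathsf h(\mathbf y|\mathcal G,\mathbf a)+C\varepsilon K.$$

Moreover, $\tau^2\mathbf I+t_*\mathbf\Sigma\succeq t_*(1-\varepsilon/\sigma^2)\mathbf R$. Altogether,

$$\mathsf h(\mathbf y|\mathcal G,\mathbf a)\ge\mathrm E\log\det(\pi e\mathbf R)-CK\Big(\varepsilon+\frac1{b\eta\varepsilon^2}\Big)-o(K).$$

Take $\eta=\varepsilon$ and $b=\lceil\varepsilon^{-4}\rceil$, and let $\varepsilon\to0$ sufficiently slowly with $K$. Together with (12), this proves the lemma. □

## Appendix II

*Proof of Lemma 2:* Let $r=\lceil K/\sqrt\alpha\rceil$ and $p=r-N$, so that $p\ge r/2$ for large $\alpha$ and $K$. Call a tuple $(\mathbf t_0,\dots,\mathbf t_r)$ of points of $\mathcal A^K$ *spread* if each $\mathbf t_j$, $j\ge1$, is at distance at least $\sqrt K/\alpha$ from the complex affine hull of its predecessors. For a spread tuple, put

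$$\mathbf T=K^{-1/2}[\mathbf t_1-\mathbf t_0,\dots,\mathbf t_r-\mathbf t_0],\qquad\mathbf Y=\mathbf{HT}.$$

Gram–Schmidt orthogonalization gives $\det(\mathbf T^H\mathbf T)\ge\alpha^{-2r}$. The density of $\mathbf Y$ is therefore at most $(\alpha^2/\pi)^{rN}$.

Put $C_1=9\operatorname{diam}(\mathcal A)^2$. For an integer $0\le v\le NL$, call a spread tuple *$v$-bad* if

$$\|\mathbf Y\|_F^2\le C_1Kr,\qquad\det(\mathbf{YY}^H)\le e^{-v}(C_0Kr/N)^N.$$

Let $\mathbf G$ be standard Gaussian of size $N\times r$. Where the first inequality holds, the density of $\mathbf Y$ is at most $(C\alpha^3)^{rN}$ times that of $\sqrt{K/N}\,\mathbf G$.

The determinant of $\mathbf{GG}^H$ is a product of independent Gamma variables with shapes $p+1,\dots,r$. Hence

$$\mathrm E\det(\mathbf{GG}^H)^{-p}\le(p!)^{-N}\le(e/p)^{pN}.$$

By Markov's inequality, a given tuple is $v$-bad with probability at most

$$(C\alpha^3)^{rN}e^{-pv}(eC_0r/p)^{pN}\le\exp\{r(-v+o_*(K))\}.$$

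Here we used $N\log\alpha=o_*(K)$ and $Nv/r\le o_*(K)$. There are at most $q^{K(r+1)}$ tuples. By Markov's inequality with a factor $e^K$, and a union bound over $v$, with probability $1-o(1)$ we have

$$\#\{v\text{-bad tuples}\}\le\exp\{r(K\log q-v+o_*(K))\}\quad\text{for all }v. \tag{18}$$

Assume (18) and $\|\mathbf H\|\le3\sqrt K$. Let $\mathbf B,\mathcal T$ be as in the lemma. The claim is trivial if $\det\mathbf B\ge1$. Otherwise take $v=\lfloor-\log\det\mathbf B\rfloor$. Every spread tuple from $\mathcal T$ has $\operatorname{tr}(\mathbf B^{-1}\mathbf{YY}^H)\le C_0Kr$. By the arithmetic–geometric mean inequality, it is $v$-bad.

It remains to find many spread tuples. Consider the points of $\mathcal A^K$ within $\sqrt K/\alpha$ of an affine subspace of dimension less than $r$. They can be covered by $(C\alpha)^{2r}$ balls of radius $2\sqrt K/\alpha$. Two points in the same ball differ in at most $CK/\alpha^2$ coordinates. Their total number is thus at most some $n_0=\exp(o_*(K))$.

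If $|\mathcal T|\le2n_0$, we are done. Otherwise, choosing points one after another produces at least $(|\mathcal T|/2)^r$ spread tuples, and (18) gives the claim. □

## Appendix III

*Proof of Lemma 3:* Write $\mathbf Z_k=\mathbf X+\sigma\mathbf W$. Up to an additive constant, $\log p_k=\phi_1-\phi_2$, where

$$\phi_1(\mathbf Y)=\log\mathrm E\exp\frac{2\Re\langle\mathbf Y,\mathbf X\rangle-\|\mathbf X\|_F^2}{\sigma^2},\qquad\phi_2(\mathbf Y)=\frac{\|\mathbf Y\|_F^2}{\sigma^2}.$$

Both functions are convex. Their gradients at $\mathbf Z_k$ are $2\mathrm E[\mathbf X|\mathbf Z_k]/\sigma^2$ and $2\mathbf Z_k/\sigma^2$. By P3, the Frobenius norms of these gradients have fourth moments $O(K^4)$.

Tensorize the variance over $\mathbf H$, $\mathbf W$ and $\mathbf S$ [27]. For the first two, use the Gaussian Poincaré inequality. For the entries of $\mathbf S$, use the one-sided Efron–Stein inequality: by convexity, replacing one entry decreases $\phi_i$ by at most $\operatorname{diam}\mathcal A$ times the norm of the corresponding partial gradient. We obtain

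$$\operatorname{Var}\phi_i(\mathbf Z_k)\le C\,\mathrm E\Big[\Big(\sigma^2+\frac{\|\mathbf H\|^2+\|\mathbf S\|^2}K\Big)\|\nabla\phi_i(\mathbf Z_k)\|_F^2\Big]=O(K^2).$$

This proves the first claim.

For the second, Bayes' formula shows that $-\log P(\mathbf S|\mathbf Z)$ is the sum of a constant and three terms:

- $\log p_K(\mathbf Z)$, whose variance is $O(K^2)$;
- a Gamma variable of shape $NM$, whose variance is $NM$;
- $N\log\det(\sigma^2\mathbf I+\mathbf S^H\mathbf S/K)$.

Replacing one row of $\mathbf S$ changes the last log-determinant by $O(1)$. By the Efron–Stein inequality, the third term has variance $O(N^2K)=O(K^3)$. □

## Appendix IV

*Proof of Lemma 4:* For $\mathbf u\in\mathbb C^K$, put

$$F(\mathbf u)=\frac1M\sum_m\operatorname{dist}(\mathbf u^T\mathbf s(m),\mathcal A)^2,\qquad f(\mathbf u)=\mathrm EF(\mathbf u).$$

By P3, we may work on the event that $c\|\mathbf u\|\le\|\mathbf S^T\mathbf u\|/\sqrt M\le C\|\mathbf u\|$ for all $\mathbf u$. Then $\sqrt F$ is $C$-Lipschitz, and so is $\sqrt f$.

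We will choose $\varepsilon_1<1$ small in terms of $\varepsilon$, and then $\delta\le\varepsilon_1$ small in terms of $\varepsilon_1$. If $\|\mathbf t-\mathbf S^T\mathbf u\|\le\delta\sqrt M$, then $\|\mathbf u\|\le C$ and $F(\mathbf u)\le\delta^2$. Split $\mathbf u=\mathbf u'+\mathbf u''$, where $\mathbf u'$ keeps the entries of modulus above $\delta^2$.

*The spread part is small.* The set $\{\mathbf u:\|\mathbf u\|\le C,\ \|\mathbf u''\|\ge\varepsilon_1\}$ contains a $\delta$-net of size at most $(C/\delta)^{2K}$. If $F\le\delta^2$ somewhere in this set, then $F\le C\delta^2$ at a net point.

Fix $\gamma>0$ with $(1-\gamma)\beta>1$. At that net point, at least $(1-\gamma)M$ of the numbers $\mathbf u^T\mathbf s(m)$ lie within $C\delta$ of $\mathcal A$. Condition on the symbols in the support of $\mathbf u'$ and apply P5 to $\mathbf u''$. For each $m$, the probability of lying that close is at most $C\delta^2/\varepsilon_1^2$. The samples are independent, so the total probability is at most

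$$(C/\delta)^{2K}\,2^M\,(C\delta^2/\varepsilon_1^2)^{(1-\gamma)M}.$$

This tends to zero when $\delta$ is small enough. We may therefore assume that $\|\mathbf u''\|<\varepsilon_1$, and hence that $F(\mathbf u')\le C\varepsilon_1^2$.

*The sparse part is nearly a rotated canonical vector.* The vector $\mathbf u'$ has at most $C\delta^{-4}$ nonzero entries. At any fixed resolution, such vectors have a net of size polynomial in $K$. Hoeffding's inequality and the Lipschitz bounds give $F-f\to0$ in probability, uniformly over these vectors. Thus $f(\mathbf u')\le C\varepsilon_1^2$ with probability $1-o(1)$.

It suffices to show that any norm-bounded sequence of vectors, of arbitrary dimensions, with $f(\mathbf u)\to0$ approaches the set $\{\omega\mathbf e_k:\omega\in\Omega\}$. Place a largest coordinate first. Pass to a subsequence on which $u_1\to\omega$, the norm converges, and $\sum_{k\ge2}u_ks_k$ converges in law to a variable $Y$, where the $s_k$ are independent uniform symbols. Then $\omega s_1+Y\in\mathcal A$ almost surely, with $Y$ independent of $s_1$.

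If $\omega=0$, the central limit theorem makes $Y$ a centered circular Gaussian, possibly zero. This is impossible, because $\mathcal A$ is finite and does not contain zero.

Hence $\omega\ne0$. For every $y$ in the support of $Y$, we have $\omega\mathcal A+y\subset\mathcal A$, with equality by cardinality. Taking means gives $y=0$, and so $\omega\in\Omega$. Fourth moments are bounded, so $Y=0$ implies $\sum_{k\ge2}|u_k|^2\to0$, as required.

For small $\varepsilon_1$, the original vector $\mathbf u$ is therefore as close as we wish to some $\omega\mathbf e_k$. Consequently,

$$\|\mathbf t-\omega\mathbf s_k\|\le(\delta+C\|\mathbf u-\omega\mathbf e_k\|)\sqrt M\le\varepsilon\sqrt M.\qquad□$$
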